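\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remrk}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tb}{\bar t}
\DeclareMathOperator{\var}{var}
\begin{document}

\title{Uniform Volume Estimates for Chordal Balls in Real and Complex
Grassmann Manifolds and Applications to Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper estimates the volume of the set of $q$-dimensional planes within
chordal distance $\delta$ of a $p$-dimensional plane in $\mathbb{R}^n$ or
$\mathbb{C}^n$, where $1\le p\le q<n$. The formula of Dai, Liu and Rider
requires $\delta\le1$. We give explicit formulas for every radius up to the
root mean square distance, and for the complement of the ball beyond it. In
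the real case they determine the volume within a factor $n^{C}$, and in the
complex case within a factor $C$, where $C$ does not depend on $n$, $p$, $q$
or $\delta$. As a consequence, when $p(n-q)$ exceeds a constant multiple of
$\log n$, the distortion rate function of the uniform source is determined
for every code size with relative error $O(\sqrt{\log n/(p(n-q))})$.
\end{abstract}

\section{Introduction}

Let $\mathbb{L}$ be $\mathbb{R}$ or $\mathbb{C}$. The points of the
\emph{Grassmann manifold} $\mathcal{G}_{n,p}(\mathbb{L})$ are the
$p$-dimensional subspaces of $\mathbb{L}^n$. Its finite subsets serve in
multi-antenna (MIMO) systems as non-coherent constellations and as
beamforming codebooks. The basic packing and quantization bounds for such
codes depend on one quantity, the normalized volume $\mu(B(\delta))$ of a ball
of radius $\delta$ in the chordal distance. We let the center have dimension
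$p$ and the elements of the ball dimension $q$, with $1\le p\le q<n$.

Barg and Nogin \cite{BN} found the exponential order of the volume for fixed
$p=q$ and $n\to\infty$. Dai, Liu and Rider \cite{DLR} treated all dimensions
when $\delta\le1$. They proved
\begin{equation}\label{eq:old}
\mu(B(\delta))=c_{n,p,q,\beta}\,\delta^{\beta p(n-q)}
\bigl(1+c^{(1)}_{n,p,q,\beta}\delta^2+o(\delta^2)\bigr),
\end{equation}
with $\beta=1$ for $\mathbb{R}$ and $\beta=2$ for $\mathbb{C}$. However, the
mean of the squared distance is $p(n-q)/n$, which can be of order $n$.
Pitaval et al.\ \cite{PWTC,PWTH} gave Gaussian approximations in the complex
case. These rest on central limit theorems and do not control the relative
error for balls of small volume. Exact values can be computed, one set of
dimensions at a time, from a Fourier integral of a determinant \cite{PWTC}
or from differential recurrences \cite{FK}.

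The intermediate radii have been studied in physics, where the squared
distance appears as a conductance. Vivo, Majumdar and Bohigas \cite{VMB}
obtained its large deviation function for $p=q=n/2$ by the Coulomb gas
method, and found a phase transition. Grabsch and Texier \cite{GT}
conjectured an entropy correction and a Gaussian prefactor for its density.
Rigorous expansions of partition functions of this type are known as the
rank tends to infinity, away from transitions \cite{BG}. To our knowledge, no
earlier work gives a volume estimate of the precision below that is uniform
in the radius and in all three dimensions.

The results of this paper are as follows.
\begin{enumerate}
\item For both fields and all $0<\delta^2\le p(n-q)/n$, the logarithm of the
volume is given explicitly with error $O(\log n)$. For larger radii the same
holds for the complement of the ball.
\item In the complex case an elementary formula gives the volume, on the same
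range, up to an absolute constant factor. In particular, for $p=q$ the leading
term of (\ref{eq:old}) has the correct order up to
$\delta^2=p(n-p)/(\sqrt p+\sqrt{n-p})^2$.
\item For both fields, the distortion rate function of the uniform source is
determined with relative error $O(\sqrt{\log n/(p(n-q))})$ for every code size,
provided this quantity is small.
\end{enumerate}

The proofs use the loop equation of random matrix theory \cite{Jo}. At one
special point it becomes a perfect square. In the complex case this makes the
error of the Coulomb gas approximation monotone, so the error is controlled by
its value for very small balls. In the real case the square is restored by
placing an additional charge at that point.

Section \ref{sec:pre} fixes notation, and Section \ref{sec:vol} states the
volume formulas. Quantization is treated in Section \ref{sec:quant} and
feedback in Section \ref{sec:app}. Section \ref{sec:con} concludes. The volume
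formulas are proved in the Appendix.

\section{Preliminaries}\label{sec:pre}

Logarithms are natural. The positive constants $c,C,\ldots$ and those implied
by $O(\cdot)$ and $\asymp$ are absolute. Put
\[
\theta=\frac\beta2,\quad N=\min(p,n-q),\quad M=\max(p,n-q),\quad
a=M-N,\quad b=q-p,\quad \tb=\frac{NM}{n}.
\]
Thus $n=N+M+b$.

\subsection{Metric and Measure}

The squared chordal distance $d_c^2(P,Q)$ between
$P\in\mathcal{G}_{n,p}(\mathbb{L})$ and $Q\in\mathcal{G}_{n,q}(\mathbb{L})$ is
the sum of the squared sines of their principal angles. If either plane has
the invariant distribution $\mu$, then $N$ of these squared sines are nonzero.
Their density on $0<x_1<\cdots<x_N<1$ is proportional to
\begin{equation}\label{eq:jac}
\prod_{i<j}(x_j-x_i)^{2\theta}\prod_i x_i^{\theta(a+1)-1}(1-x_i)^{\theta(b+1)-1};
\end{equation}
see \cite{DLR,PWTC}. Write $T=\sum x_i$ and
$V(t)=\Pr(T\le t)=\mu(B(\sqrt t))$. The mean of $T$ is $\tb$.

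\subsection{Quantization}

For $Q$ uniform in $\mathcal{G}_{n,q}(\mathbb{L})$, the distortion rate
function $D^*(K)$ is the infimum of $\E\min_{P\in\mathcal{C}}d_c^2(P,Q)$ over
codes $\mathcal{C}\subset\mathcal{G}_{n,p}(\mathbb{L})$ of size $K$. As in
\cite{DLR}, the union bound and random coding give
\begin{equation}\label{eq:D}
\sup_{t>0}\,t\,(1-KV(t))\le D^*(K)\le\int_0^N(1-V(t))^K\,dt\le\tb .
\end{equation}

\subsection{A Parametrization of the Radius}

For $0<k\le\tb$ let $(n_1,n_2,n_3,n_4)=(p-k,\ n-q-k,\ k,\ q-p+k)$, and let
$e_i$ be the value of $n_i$ at $k=\tb$. Define
\begin{gather}
u=\sqrt{n_1n_2},\quad v=\sqrt{n_3n_4},\quad
\alpha_1=\frac{n_1+n_2}{u},\quad \alpha_2=\frac{n_3+n_4}{v},\nonumber\\
\lambda=u-v,\qquad \rho=\alpha_1+\alpha_2,\qquad
t=k+\frac\lambda\rho,\qquad s=\lambda\rho.\label{eq:curve}
\end{gather}
If $p=q$, we append a branch on which $k=v=0$ and $\alpha_2$ runs through
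$[2,\infty)$. It covers $0<t\le t_c:=NM/(\sqrt N+\sqrt M)^2$, and on it
$st=\lambda^2=NM$.

By Lemma \ref{lem:curve}, $t$ decreases from $\tb$ to $0$ as $s$ increases from
$0$ to $\infty$. All these quantities are therefore functions of $t$, or
equally of $s$. Set
\begin{equation}\label{eq:I}
I=\frac{\lambda^2}{2}
+\frac{p(n-p)}2\log\Bigl(1-\frac{\lambda^2}{p(n-p)}\Bigr)
+\frac{q(n-q)}2\log\Bigl(1-\frac{\lambda^2}{q(n-q)}\Bigr)
+\frac n2\sum_{i=1}^4e_i\log\frac{e_i}{n_i}.
\end{equation}
On the appended branch set $I(t)=I(t_c+)+NM\log(t_c/t)$. Finally, let
\begin{equation}\label{eq:J}
\xi=\alpha_1v+\alpha_2u,\qquad \omega=\sqrt{\xi^2-4\lambda^2},\qquad
J=\int_0^s\frac{\xi(r)-\omega(r)}{2r}\,dr .
\end{equation}
We regard $I$ as a function of $t$ and $J$ as a function of $s$, and put
\[
\Psi(t)=\theta I(t)+(1-\theta)J(s(t)).
\]

\section{Metric Balls in the Grassmann Manifold}\label{sec:vol}

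\begin{thm}\label{thm:both}
Let $\mathbb{L}=\mathbb{R}$ or $\mathbb{C}$. For all $1\le p\le q<n$ and
$0<\delta^2\le p(n-q)/n$,
\[
\bigl|\log\mu(B(\delta))+\Psi(\delta^2)\bigr|\le C\log n .
\]
\end{thm}
\begin{IEEEproof}
See Appendix \ref{app:real} for the real case. The complex case follows from
the next theorem, since $0\le\lambda\le n$.
\end{IEEEproof}

\begin{thm}\label{thm:complex}
Let $\mathbb{L}=\mathbb{C}$ and $k_0=N^{1/3}(q-p+1)^{2/3}$. For all
$1\le p\le q<n$ and $0<\delta^2\le p(n-q)/n$,
\begin{equation}\label{eq:main}
\mu(B(\delta))\asymp\Bigl(1+\frac N{k+k_0}\Bigr)^{1/8}\,\frac{e^{-I}}{1+\lambda},
\end{equation}
where $k$, $\lambda$ and $I$ are evaluated at $t=\delta^2$.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{app:complex}.
\end{IEEEproof}

\begin{remrk}
The map $x_i\mapsto1-x_i$ exchanges $a$ and $b$ in (\ref{eq:jac}); compare
\cite{PWTC}. So for $\tb<\delta^2<N$, the number $1-\mu(B(\delta))$ is the
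volume for the dimensions $(n,N,M)$ and squared radius $N-\delta^2$, to which
the theorems apply. For $\delta^2\ge N$ the volume is $1$.
\end{remrk}

\begin{cor}
If $\mathbb{L}=\mathbb{C}$ and $p=q$, then
$\mu(B(\delta))\asymp c_{n,p,p,2}\,\delta^{2p(n-p)}$ for
$0<\delta^2\le p(n-p)/(\sqrt p+\sqrt{n-p})^2$.
\end{cor}
\begin{IEEEproof}
On this range the right side of (\ref{eq:main}) is a multiple of
$\delta^{2p(n-p)}$. Compare with (\ref{eq:old}) as $\delta\to0$.
\end{IEEEproof}

\begin{example}\label{ex:half}
Let $p=q=n/2$ and $p/4\le t\le p/2$. Then $k=2t-p/2$, $\lambda=2p-4t$, and
\[
I=8\Bigl(t-\frac p2\Bigr)^2,\qquad
J=p\Bigl(1-r+\log\frac{1+r}2\Bigr),\qquad r=\sqrt{1-\lambda^2/p^2}.
\]
This $I$ is the function found in \cite{VMB}. The first factor in
(\ref{eq:main}) grows to order $p^{1/12}$ as $t$ decreases to the transition
at $p/4$. Its exponent $1/8$ is familiar from the left tail of the
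Tracy--Widom law \cite{DIK}.
\end{example}

\section{Quantization Bounds}\label{sec:quant}

For $p=q$, the Gilbert--Varshamov and Hamming bounds on the size of a code of
minimum distance $\delta$ are $1/\mu(B(\delta))$ and $1/\mu(B(\delta/2))$.
Section \ref{sec:vol} estimates both for all $\delta^2\le\tb$. For the
distortion rate function, the bounds of \cite{DLR} need $K$ to be large, and at
least $1/c_{n,p,q,\beta}$. The next theorem has no condition on $K$.

The function $\Psi$ decreases continuously from $\infty$ to $0$ on $(0,\tb]$.
Define $t_K$ by $\Psi(t_K)=\log K$.

\begin{thm}\label{thm:D}
There is an absolute constant $C$ with the following property. Let
$\mathbb{L}=\mathbb{R}$ or $\mathbb{C}$, $1\le p\le q<n$ and
$p(n-q)\ge C^2\log n$. Then for every integer $K\ge1$,
\[
\Bigl|\frac{D^*(K)}{t_K}-1\Bigr|\le C\sqrt{\frac{\log n}{p(n-q)}} .
\]
\end{thm}
\begin{IEEEproof}
We have $k\alpha_2\ge v$, and $u$ is concave in $k$ with derivative
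$-\alpha_1/2$. Hence $t\rho\ge u+k\alpha_1\ge\sqrt{NM}$. By Lemma
\ref{lem:curve}, $I'\le0$ and $I''=\rho^2\ge NM/t^2$. Since $J$ increases
with $s$,
\[
\Psi(t)-\Psi(rt)\ge\tfrac12NM\bigl(\log r-1+1/r\bigr)
\qquad(r\ge1,\ rt\le\tb).
\]
Let $\epsilon=C_1\sqrt{\log n/(NM)}\le1$. The expression in parentheses is
convex in $\log r$, vanishes at $r=1$, and is at least $\epsilon^2/8$ at
$r=1+\epsilon$. So it is at least $(\epsilon/8)\log r$ for $r\ge1+\epsilon$.
For large $C_1$, Theorem \ref{thm:both} now gives
\[
KV\Bigl(\frac{t_K}{1+\epsilon}\Bigr)\le n^{-2},\qquad
KV(rt_K)\ge n^2r\quad(1+\epsilon\le r\le\tb/t_K).
\]
By (\ref{eq:D}), $D^*(K)\ge t_K(1-n^{-2})/(1+\epsilon)$. The upper bound is
immediate if $(1+\epsilon)t_K\ge\tb$. Otherwise use $(1-V)^K\le(KV)^{-2}$ and
$N\le n\tb$ to get
\[
D^*(K)\le(1+\epsilon)t_K+\frac{t_K}{n^4}+N\Bigl(\frac{t_K}{n^2\tb}\Bigr)^2
\le(1+\epsilon+2n^{-3})\,t_K .
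\]
As $n^{-2}\le\epsilon$, the theorem holds with $C=3C_1$.
\end{IEEEproof}

\section{An Application to MIMO Systems with Finite Rate Feedback}\label{sec:app}

Consider $n$ transmit antennas, $p<n$ active beams and a codebook of size $K$.
In the information rate approximation of \cite[Sec.~V]{DLR}, feedback enters
through the power efficiency $\eta_{\sup}=1-D^*(K)/p$, computed on
$\mathcal{G}_{n,p}(\mathbb{C})$. Theorem \ref{thm:D} estimates it at every
feedback rate once $n$ is large. For instance, if $n=2p$ and $\log K\le p^2/2$,
Example \ref{ex:half} gives
\[
\eta_{\sup}=\frac12+\frac1p\sqrt{\frac{\log K}8}
+O\Bigl(\frac{\sqrt{\log n}}p\Bigr).
\]
For these dimensions the bounds of \cite{DLR} start to apply only when $\log K$
is of order $p^2\log p$.

\section{Conclusion}\label{sec:con}

The volume of a chordal ball has been estimated uniformly in the dimensions
and the radius, and this determines the distortion rate function at all rates
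when $p(n-q)$ is large compared with $\log n$. Two limitations remain. In the
real case the polynomial prefactor is not identified. In the complex case the
ratio of the two sides of (\ref{eq:main}) is bounded above and below, but is
not claimed to tend to one.

\appendix

\subsection{Properties of the Parametrization}

Let $F(s)=\int_0^st(r)\,dr$. From $n=u\alpha_1+v\alpha_2$ we get
\begin{equation}\label{eq:rhov}
\rho v=n-\lambda\alpha_1\in[n-s,n],\qquad \rho u=\rho v+s,\qquad
\xi=\rho u+\rho v-n .
\end{equation}
Note also that $\alpha_1,\alpha_2\ge2$ and $u^2-v^2=n(\tb-k)$.

\begin{lemma}\label{lem:curve}
For $k>0$,
\begin{equation}\label{eq:dsdk}
-\frac{ds}{dk}=\frac{\omega^2}{2uv}\ge
\frac12\max\Bigl(\rho\alpha_2,\frac{\rho^2v}u\Bigr)\ge\rho .
\end{equation}
The map $s\mapsto t$ is a decreasing bijection from $[0,\infty)$ to $(0,\tb]$,
and
\[
st=\min_{0\le j\le\tb}\bigl(sj+\lambda^2|_{k=j}\bigr),\quad
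\frac{d(st)}{ds}=k,\quad \frac{dt}{ds}=-\frac1{\rho^2},\quad
\frac{dI}{dt}=-s,\quad I=F-st .
\]
\end{lemma}
\begin{IEEEproof}
With primes denoting $d/dk$, we have $u'=-\alpha_1/2$, $v'=\alpha_2/2$,
$\alpha_1'=(\alpha_1^2-4)/(2u)$ and $\alpha_2'=-(\alpha_2^2-4)/(2v)$. Hence
$s=-(\lambda^2)'$ and
\[
-2s'=\rho^2-\frac\lambda u(\alpha_1^2-4)+\frac\lambda v(\alpha_2^2-4)
=\frac{\omega^2}{uv}.
\]
The middle expression is at least $\rho^2-\lambda\alpha_1^2/u$, which gives
(\ref{eq:dsdk}). Thus $\lambda^2$ is convex in $k$, and $st=sk+\lambda^2$ is
the stated minimum. Its derivative in $s$ is $k$, so
$dt/ds=(k-t)/s=-\rho^{-2}$. The curve starts at $(s,t)=(0,\tb)$ and ends with
$k\to0$, $\alpha_2\to\infty$, so the map is a bijection.

Put $r_i=\sqrt{n_i}$. Then $\rho uv=(r_1r_4+r_2r_3)(r_1r_3+r_2r_4)$, and the
squares of the two factors are $p(n-p)-\lambda^2$ and $q(n-q)-\lambda^2$. For a
constant $P$,
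\begin{align*}
\lambda^2\,d\log\sqrt{P-\lambda^2}
&=\tfrac12\,d\bigl(\lambda^2+P\log(P-\lambda^2)\bigr),\\
\lambda^2\,d\log(uv)&=d\lambda^2+(u^2-v^2)\,d\log(v/u)
=d\lambda^2+\tfrac n2\,d\textstyle\sum e_i\log n_i .
\end{align*}
Therefore $dI=\lambda^2\,d\log(\lambda\rho)=-s\,dt$. Since $I(\tb)=0$, we get
$I=F-st$. On the appended branch all claims follow from $st=\lambda^2=NM$.
\end{IEEEproof}

In particular, for $t=t(s)$ and $r\ge0$,
\begin{equation}\label{eq:breg}
\mathcal{B}(r):=rt-F(r)+I(t)=\int_s^r\frac{r-x}{\rho(x)^2}\,dx\ge0 .
\end{equation}
Next, $k\le v\le n\lambda/s$ gives $0\le NM-st\le nk+2uv\le2n^3/s$. Moreover
$J'=2\lambda^2/(s(\xi+\omega))$ and $\xi\ge\max(2\lambda,s-n)$, so
$0\le J'\le1/\rho$. Fix $S=n^6$. These bounds show that, for $s\ge S$,
\begin{equation}\label{eq:far}
\begin{gathered}
F(s)-F(S)=NM\log\frac sS+O(1),\qquad J(s)-J(S)=O(1),\\
I(t(s))-I(t(S))=NM\log\frac{t(S)}{t(s)}+O(1).
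\end{gathered}
\end{equation}

For $s>0$ define
\begin{gather*}
w=z(z-1),\qquad U=s-\frac az-\frac b{z-1},\qquad
R=\frac{wU^2}4+N(n-N)-sN(z-1),\\
z_0=\frac u\lambda\ge1,\qquad x_\pm=\frac{\alpha_1\pm2}\rho\in[0,1],\qquad
\Omega=(z-x_-)(z-x_+),\qquad y=\frac{s(z-z_0)\sqrt\Omega}{w},
\end{gather*}
where $\sqrt\Omega\sim z$ at infinity. Then $s(z_0-\alpha_1/\rho)=\xi$ and
$s\sqrt{\Omega(z_0)}=\omega$.

\begin{lemma}\label{lem:factor}
We have $R-st=wy^2/4$. Also $g_0:=(U-y)/2$ equals $\int d\nu_0(x)/(z-x)$ for a
positive measure $\nu_0$ of mass $N$ on $[0,1]$.
\end{lemma}
\begin{IEEEproof}
Expanding,
\[
4R=(n-s(z-1))^2+s^2(z-1)-2sb-\frac{a^2}z+\frac{b^2}{z-1}.
\]
By (\ref{eq:rhov}), the quartics $4w(R-st)$ and $s^2(z-z_0)^2\Omega$ have the
same two leading coefficients. They agree at $0$ and $1$, because
$a^2=u^2(\alpha_1^2-4)$ and $b^2=v^2(\alpha_2^2-4)$. So $R-st-wy^2/4$ is
constant. It vanishes at $z_0$, since $b=v\alpha_2-2k$ gives
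\[
4R(z_0)=4sk+\lambda\bigl[\lambda\alpha_1^2+\rho^2v-2\rho v\alpha_2
-u(\alpha_1^2-4)+v(\alpha_2^2-4)\bigr]=4sk+4\lambda^2 .
\]
The poles of $U$ and $y$ cancel, and $y=s-n/z+O(z^{-2})$ at infinity. So $g_0$
is analytic off $[x_-,x_+]$ and $g_0\sim N/z$. By Cauchy's formula, $\nu_0$ has
the density $s(z_0-x)\sqrt{-\Omega(x)}/(2\pi x(1-x))\ge0$ on that interval.
\end{IEEEproof}

\subsection{The Tilted Measure}

Let $L(s)=\E e^{-\theta sT}$. Write $\E_s$ for expectation after reweighting
(\ref{eq:jac}) by $e^{-\theta sT}$, and put $m(s)=\E_sT$. Define
\[
g=\sum_i\frac1{z-x_i},\qquad Y=U-2g,\qquad \Delta=g-g_0 .
\]
By Lemma \ref{lem:factor},
\begin{equation}\label{eq:X}
X(z):=R-sT-\frac{wY^2}4=s(t-T)+wy\Delta-w\Delta^2 .
\end{equation}
The next lemma is the loop equation \cite{Jo} for this measure.

\begin{lemma}\label{lem:loop}
Let $\theta>0$ and $z\notin[0,1]$. If $H$ is smooth on $[0,1]^N$, or
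$H=\prod(1-x_i)^{1/2}$, then
\[
\E_s\Bigl[\theta HX(z)+(1-\theta)H\sum_i\frac{x_i(1-x_i)}{(z-x_i)^2}
+\sum_i\frac{x_i(1-x_i)}{z-x_i}\,\partial_iH\Bigr]=0 .
\]
\end{lemma}
\begin{IEEEproof}
Let $f(x)=x(1-x)/(z-x)=x+z-1-w/(z-x)$, and let $\pi$ be the tilted density.
The integral of $\sum\partial_i(f(x_i)H\pi)$ is zero, as there are no boundary
terms. Now use
\[
\sum_{i\ne j}\frac{f(x_i)-f(x_j)}{x_i-x_j}=N^2-wg^2-\sum_if'(x_i),\qquad
f'(x)-\frac{1-2x}{z-x}=\frac{x(1-x)}{(z-x)^2}.
\]
They show that $\pi^{-1}\sum\partial_i(f(x_i)\pi)$ is the sum of
$(1-\theta)\sum x_i(1-x_i)/(z-x_i)^2$ and
$\theta[N(n-N)-sN(z-1)-sT+wUg-wg^2]=\theta X$.
\end{IEEEproof}

For a weight $\varphi$ on $(0,1)$, let $\mathcal{P}_N[\varphi]$ be the law on
ordered $N$-tuples with density proportional to
$\prod_{i<j}(x_j-x_i)^\beta\prod\varphi(x_i)$. This density is
log-supermodular. By the FKG inequality \cite{KR}, multiplying $\varphi$ by a
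nonnegative increasing (decreasing) function raises (lowers) the law in the
coordinatewise stochastic order $\preceq$. Comparisons like part (a) below
also appear in \cite[Sec.~2.3]{gap}.

\begin{lemma}\label{lem:fkg}
Let $\beta\ge1$, let $\varphi$ be positive, continuous and integrable, and let
$x\sim\mathcal{P}_N[\varphi]$.

(a) Let $\psi>0$ be bounded and decreasing, with $\psi(x)/(1-x)^\beta$
nondecreasing, and let $x'\sim\mathcal{P}_N[\varphi\psi]$. Then $x'\preceq x$
and $(x_1,\ldots,x_{N-1})\preceq(x_2',\ldots,x_N')$. Hence, for increasing $f$,
\[
0\le\E\sum f(x_i)-\E\sum f(x_i')\le\E f(x_N)-f(0).
\]

(b) If $z>1$ and $|f'(x)|\le(z-x)^{-2}$, then
$\|\sum f(x_i)-\E\sum f(x_i)\|_{4}\le C/(z-1)$.
\end{lemma}
\begin{IEEEproof}
(a) The first relation is immediate. Given $x_N$, the other points have weight
$\varphi(x)(x_N-x)_+^\beta$. Given $x_1'$, the other points have weight
$\varphi(x)\psi(x)(x-x_1')_+^\beta$. Therefore
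\[
(x_1,\ldots,x_{N-1})\preceq\mathcal{P}_{N-1}[\varphi\cdot(1-x)^\beta]
\preceq\mathcal{P}_{N-1}[\varphi\psi]\preceq(x_2',\ldots,x_N').
\]
(b) Splitting $f'$ into its positive and negative parts, assume $f$ is
increasing. Let $\ell=z-1$ and $A=\ell(\sum f(x_i)-\E\sum f(x_i))$. Since
$\ell f'\le1/(1-x)$, part (a) applies with $\psi=e^{-\ell f}$, which reweights
the law by $e^{-A}$. Mark the reweighted law by a prime. As
$\ell(f(1)-f(0))\le1$ and $\E e^{-A}\ge1$,
\[
\Pr(A>r+1)\le{\Pr}'(A>r)\le e^{-r},\qquad
1/\E e^{-A}=\E'e^{A}\ge e^{\E'A}\ge e^{-1}.
\]
So both tails of $A$ are exponential.
\end{IEEEproof}

Put $\varepsilon=S^{-2}$, $\Phi(z)=-\sum\log(1-x_i/z)$ and
$Z_\theta(s,z)=\E e^{-\theta sT-(1-\theta)\Phi(z)}$, so that
$Z_\theta(s,\infty)=L(s)$. We use (\ref{eq:jac}) also for $\theta=3/2$.

\begin{lemma}\label{lem:large}
For $\theta\in\{\frac12,1,\frac32\}$, $s\ge S$ and
$1+\varepsilon\le z\le\infty$,
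\[
Z_\theta(s,z)\asymp\gamma_\theta\,s^{-\theta NM},\qquad
\gamma_\theta=\theta^{-\theta NM}\prod_{j=1}^N
\frac{\Gamma(\theta(M+b+j))}{\Gamma(\theta(b+j))}.
\]
Also $\log(\gamma_{1/2}\gamma_{3/2}/\gamma_1^2)=O(\log n)$, and
$s^{NM}L(s)\to\gamma_1$ as $s\to\infty$ when $\theta=1$.
\end{lemma}
\begin{IEEEproof}
Use Selberg's integral and its Laguerre limit \cite[Ch.~17]{Me}. They show that
the normalized density (\ref{eq:jac}) times $e^{-\theta sT}$ equals
$\gamma_\theta s^{-\theta NM}\prod(1-x_i)^{\theta(b+1)-1}1_{x_N<1}$ times a
Laguerre probability density, under which $T$ has mean $NM/s$. This gives the
limit.

The event $T\le1/n$ has Laguerre probability at least $1/2$. On it the product
and $e^{\Phi}$ are $\asymp1$. The event $T>1/n$ contributes at most
$e^{-s/(2n)}(2/\varepsilon)^N$ to $Z_\theta$. This is
$O(\gamma_\theta s^{-\theta NM})$, because $\gamma_\theta\ge e^{-Cn^2}$ and
$s\ge n^6$. The remaining claim follows from
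$\log\Gamma(\theta x)=\theta x\log\theta+\theta(x\log x-x)-\frac12\log x
+c_\theta+O(1/x)$.
\end{IEEEproof}

\begin{lemma}\label{lem:mono}
Let $\theta=1$. Then $m(s)\le t(s)$, and $\cE:=\log L+F$ increases from $0$ to
\[
\cE(\infty)=\frac1{12}\log\Bigl(1+\frac N{1+b}\Bigr)+O(1).
\]
If $z_0>1$, then $\cE'=t-m=w(z_0)\,\E_s\Delta(z_0)^2/s>0$.
\end{lemma}
\begin{IEEEproof}
Lemma \ref{lem:loop} with $H=1$ gives $\E_sX(z)=0$, so $s(m-t)\le wy^2/4$ for
$z>1$. Let $z\downarrow z_0$ to get $m\le t$. If $z_0>1$, take $z=z_0$ in
(\ref{eq:X}) to get the formula for $\cE'$.

Write $[f]=f(n)+f(b)-f(N+b)-f(M+b)$, so that $[x]=0$ and $[x^2]=2NM$. If $b>0$,
insert $\lambda^2\to NM$ and $ks^2\to NMb$ in (\ref{eq:I}). If $b=0$, then
$NM\log s-F$ is constant on the appended branch, and we insert
$NM-\lambda^2\sim sk$ as $k\to0$. In both cases
$2I=NM+2NM\log s-[x^2\log x]+o(1)$. Hence
\[
NM\log s-F(s)\to\bigl[\tfrac12x^2\log x-\tfrac34x^2\bigr].
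\]
On the other hand $\log\gamma_1=[\log G(x+1)]$, where the Barnes function
satisfies
\[
\log G(x+1)=\tfrac12x^2\log x-\tfrac34x^2+\tfrac x2\log2\pi
-\tfrac1{12}\log(1+x)+O(1)\qquad(x\ge0).
\]
Subtract, and use $n/2\le M+b\le n$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:both} in the Real Case}\label{app:real}

The first two steps prove that, for $\theta=1/2$,
\begin{equation}\label{eq:Lreal}
\log L(s)=-\tfrac12\bigl(F(s)+J(s)\bigr)+O(\log n)\qquad(s\ge0).
\end{equation}
For $s\le1/n$ all three functions are $O(1)$. The range $s\ge S$ follows from
$s=S$ by (\ref{eq:far}) and Lemma \ref{lem:large}. So let $1/n\le s\le S$, and
put $z_1(s)=\max(z_0,1+\varepsilon)$.

\subsubsection{Adding a charge}

We have $\Phi(z)=\int_z^\infty(g(\zeta)-N/\zeta)\,d\zeta$. Define $\Phi_0(z)$
likewise with $g_0$. Differentiating $wy^2=4(R-st)$ in $s$ gives
\[
wy\,\partial_sy=sw-n(z-1)-b-2k=s(z-z_0)(z-\alpha_1/\rho).
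\]
Hence $\partial_sy=\partial_z\sqrt\Omega$ and
\begin{equation}\label{eq:dPhi}
\partial_s\Phi_0(z)=\tfrac12\bigl(\sqrt{\Omega(z)}-z+\alpha_1/\rho\bigr),\qquad
(\partial_s\Phi_0)(z_0)=-J'.
\end{equation}
For $\theta\in\{\frac12,1,\frac32\}$ let
\[
\cE_\theta(s)=\log Z_\theta(s,z_1)+\theta F+(1-\theta)\bigl(\Phi_0(z_1)+J\bigr).
\]
Let $\tilde\E$ be $\E_s$ reweighted by $H=e^{-(1-\theta)\Phi(z_1)}$. With this
$H$ and $z=z_1$, the last two terms of Lemma \ref{lem:loop} cancel. Thus
$\tilde\E X(z_1)=0$. Also
\[
\cE_\theta'=\theta(t-\tilde\E T)+(1-\theta)z_1'\,\tilde\E\Delta(z_1)
+(1-\theta)\bigl((\partial_s\Phi_0)(z_1)+J'\bigr).
\]
As $s$ grows, $z_0=1/(1-v/u)$ decreases and $sz_0=n_1+n_2+\alpha_2u$ increases.
So $s|z_0'|\le z_0$. Where $z_1=z_0$, (\ref{eq:X}) and (\ref{eq:dPhi}) give
\[
\cE_\theta'=\frac{\theta w}s\tilde\E\Delta^2+(1-\theta)z_0'\tilde\E\Delta
\ge-\frac{(1-\theta)^2s\,z_0'^2}{4\theta w}\ge-\frac{|z_0'|}{z_0-1}.
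\]
Where $z_1=1+\varepsilon>z_0$, they give
$s(\tilde\E T-t)\le wy^2/4\le s^2\varepsilon$ and
$\cE_\theta'\ge-C(s\varepsilon+\sqrt\varepsilon)$. By (\ref{eq:rhov}),
$n^2\le z_0\le n^2+1$ at $s=1/n$. Integrating, we obtain
\[
\cE_\theta(1/n)=O(1),\qquad
\cE_\theta(s_2)\ge\cE_\theta(s_1)-C\log n\quad(1/n\le s_1\le s_2\le S).
\]
By Lemmas \ref{lem:large} and \ref{lem:mono},
\[
\cE_{1/2}(S)+\cE_{3/2}(S)=2\cE_1(S)+O(\log n)=O(\log n).
\]
Since $\cE_{3/2}(S)\ge-C\log n$, we get $\cE_{1/2}(S)\le C\log n$. Therefore
$\cE_{1/2}(s)=O(\log n)$ on all of $[1/n,S]$.

\subsubsection{Removing the charge}

From now on $\theta=1/2$. By Jensen's inequality,
\[
\tfrac12\tilde\E\Phi(z_1)\le\log L(s)-\log Z_{1/2}(s,z_1)\le\tfrac12\E_s\Phi(z_1).
\]
Let $\E_*$ be $\E_s$ reweighted by $\prod(1-x_i)^{1/2}$. By Lemma
\ref{lem:fkg}(a), the means of $\Phi(z_1)$ under $\E_s$, $\tilde\E$ and $\E_*$
differ by at most $\log(z_1/(z_1-1))=O(\log n)$. With $\bar y=\E_*Y$, it
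therefore suffices for (\ref{eq:Lreal}) to prove
\begin{equation}\label{eq:L1}
\int_{z_1}^\infty|\bar y-y|\,dz=O(\log n).
\end{equation}

Put $\eta=s(t-\E_*T)$. Lemma \ref{lem:loop} gives, for $z>1$,
\[
A(z)^2:=y^2+\frac{4\eta}w
=\bar y^2+4\var_*g+\frac4z\E_*\sum_i\frac{x_i}{(z-x_i)^2},\qquad A\ge0 .
\]
Multiplying by $w$ and letting $z\downarrow z_0$ shows that $\eta\ge0$. Write
\[
f(z)=\bar y(z)-\frac1{z-1}=s-\int\frac{d\nu(x)}{z-x}.
\]
Here $\nu$ is a positive measure on $[0,1]$ with an atom of mass at least $1$
at $1$. So $f$ has a unique zero $z_*>1$, and $f'\ge(z-1)^{-2}$. By Lemma
\ref{lem:fkg}(b),
\[
\bar y^2\le A^2\le\bar y^2+Cf',\qquad 4\eta/w(z_*)\le A(z_*)^2\le Cf'(z_*).
\]
We combine this with $f(z)=(z-z_*)\int d\nu(x)/((z-x)(z_*-x))$.

Let $z>\max(z_0,z_*)$. Then $y\ge0$ and $\bar y\ge f>0$, and the last formula
gives
\[
\frac{f(z)}{z-z_*}\ge\max\Bigl(f'(z),\ f'(z_*)\frac{w(z_*)}{w(z)}\Bigr).
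\]
Thus $|y^2-\bar y^2|\le Cf'+4\eta/w\le C\bar y/(z-z_*)$, and
$|y-\bar y|\le C/(z-z_*)$.

Let $z_0<z<z_*$, and put $r=1/(z-1)+1/(z_*-z)$. The same formula gives
$|f(z)|\ge(z_*-z)f'(z_*)z_*/z$. By Lemma \ref{lem:factor}, $y$ is increasing,
so $wA^2=wy^2+4\eta$ increases on $(z_0,\infty)$. Hence
\[
A(z)^2\le Cf'(z_*)\frac{w(z_*)}{w(z)}\le Cr|f(z)|\le Cr\,(A(z)+r).
\]
So $A\le Cr$, and $|y-\bar y|\le2A\le Cr$.

In both cases $|y-\bar y|\le C/(z-1)+C/|z-z_*|$. We also have
$|y-\bar y|\le2N/w$, since $g$ and $g_0$ lie in $[N/z,N/(z-1)]$. Use the second
bound when $z>n+1$ or $|z-z_*|<\varepsilon/n$, and the first elsewhere. This
proves (\ref{eq:L1}), and hence (\ref{eq:Lreal}).

\subsubsection{From the Laplace transform to the volume}

By scaling in (\ref{eq:jac}), $V(t)/t^{NM/2}$ varies by a bounded factor on
$(0,1/n]$. In view of (\ref{eq:far}) we may assume $t=t(s)$ with $s\le S$. Then
$t\ge1/(2S)$. Let $\mathcal{L}=\inf_{r\ge0}e^{rt/2}L(r)$. By (\ref{eq:breg})
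and (\ref{eq:Lreal}),
\[
\log\mathcal{L}=-\Psi(t)+\tfrac12\inf_{r\ge0}
\bigl(\mathcal{B}(r)-J(r)+J(s)\bigr)+O(\log n).
\]
The expression in the infimum is zero at $r=s$ and nonnegative for $r<s$. For
$r>s$, use
\[
J'(x)\le\frac1{\rho(x)}\le\frac{r-x}{\rho(x)^2}+\frac1{4(r-x)}
\qquad(s\le x\le\min(r-1,S)).
\]
The remaining $x$ contribute $O(1)$ to $J(r)-J(s)$. So
$\log\mathcal{L}=-\Psi(t)+O(\log n)$. Chernoff's bound gives
$V(t)\le\mathcal{L}$. It remains to show $V(t)\ge n^{-C}\mathcal{L}$.

Suppose $b\ge1$. In the variables $\sqrt{x_i}$ the density (\ref{eq:jac}) is
log-concave. By Pr\'ekopa's theorem \cite{Pr}, $V(\delta^2)$ is log-concave in
$\delta$. As $V$ is increasing, it is log-concave in $t$ as well. Let $r$ be
the right derivative of $\log V$ at $t$. By scaling, $V(t)/t^{NM/2}$ is
nonincreasing, so $r\le NM/(2t)$. From $V(x)\le V(t)e^{r(x-t)}$ we get
\begin{equation}\label{eq:tangent}
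e^{rt}\,\E e^{-rT}
=e^{rt}\Bigl(r\int_0^Ne^{-rx}V(x)\,dx+e^{-rN}V(N)\Bigr)
\le(1+rN)V(t)\le n^CV(t).
\end{equation}
This holds for every $t\ge1/(2S)$, and it settles the case $b\ge1$.

Suppose $b=0$. Let $\Pi=\prod(1-x_i)^{1/2}$, $V_j=\E[\Pi^j;T\le t]$ and
$L_j=\E[\Pi^je^{-rT}]$. The weight $\Pi$ changes $b$ to $1$, so by
(\ref{eq:tangent}) there is $r\ge0$ with $V_1\ge n^{-C}e^{rt}L_1$. Also
$V_2\le e^{rt}L_2$. The Cauchy--Schwarz inequality gives
\[
V(t)\ge V_1^2/V_2\ge n^{-C}e^{rt}L_1^2/L_2 .
\]
Let $\E^{(j)}$ be the expectation with weight $\Pi^je^{-rT}$. Jensen's
inequality, Lemma \ref{lem:fkg}(a) with $\psi=1-x$, and the FKG inequality give
in turn
\[
\log\frac{L_0L_2}{L_1^2}\le\E^{(2)}\log\Pi-\E^{(0)}\log\Pi
\le\tfrac12\E^{(0)}\log\frac1{1-x_N}\le\tfrac12\E\log\frac1{1-x_N}.
\]
To bound the last term, generate the random plane by an $n\times N$ standard
Gaussian matrix $\mathbf{G}$ with top square block $\mathbf{G}_1$. Then
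$(1-x_N)^{-1}\le\|\mathbf{G}\|_F^2\|\mathbf{G}_1^{-1}\|_F^2$. The norm of each
row of $\mathbf{G}_1^{-1}$ is distributed as the reciprocal of the modulus of a
standard Gaussian. Hence $\E\|\mathbf{G}_1^{-1}\|_F^{1/2}\le CN$, and the last
term is $O(\log n)$ by Jensen's inequality. Thus
$V(t)\ge n^{-C}e^{rt}L_0\ge n^{-C}\mathcal{L}$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:complex}}\label{app:complex}

Here $\theta=1$. Let $\Xi=(1+N/(k+k_0))^{1/8}$. We locate the growth of $\cE$,
estimate the variance of $T$, and then pass to the volume.

\subsubsection{The estimate $\cE=\log\Xi+O(1)$}

Consider the range $k_0\le k\le N/4$. If it is nonempty, then $1+b\le k_0$ and
$\tb\ge N/3$. On this range
\[
v=k(1+O(b/k)),\quad \lambda=u(1+O(k/N))\asymp\sqrt{NM},\quad
\alpha_1\asymp\rho\asymp\sqrt{M/N},
\]
and $\ell:=z_0-1=v/\lambda<1$. Put $e(k)=k/N+(k_0/k)^{3/2}$. The identity
\[
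\omega^2=4uv\rho+2uv(\alpha_1-2)(\alpha_2-2)+(\alpha_1^2-4)v^2+b^2u^2/v^2
\]
has nonnegative terms, and it gives
\begin{equation}\label{eq:omega}
4sk\le\omega^2\le4sk(1+Ce(k)),\qquad
\frac1{\omega\ell}\asymp\frac{\sqrt N}{k^{3/2}}\le\Bigl(\frac{k_0}k\Bigr)^{3/2}.
\end{equation}
Assume now that $k\ge C_0k_0$ with $C_0$ large, so that $\omega\ell$ is large.

Let $\bar y=\E_sY$ and $\eta=s(t-m)\ge0$. Lemma \ref{lem:loop} gives
\begin{equation}\label{eq:ybar}
\bar y^2=y^2+4\eta/w-4\E_s(g-\E_sg)^2 .
\end{equation}
On the circle $|z-z_0|=\ell/2$ we have $|w|\asymp\ell$ and $|y|\ge c\omega$.
Also $\|g-\E_sg\|_4\le C/\ell$ there, by Lemma \ref{lem:fkg}(b) applied to real
and imaginary parts.

The function $\bar y$ increases to $s$ on $(1,\infty)$. Let $z_2=1+\ell/2$. If
$\bar y(z_2)\ge0$, then $\bar y(z_2)^2\le\bar y(z_0)^2\le4\eta/w(z_2)$. By
(\ref{eq:ybar}) this forces $|y(z_2)|\le C/\ell$, which is false. So
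$\bar y(z_2)<0$, and $\bar y$ has a zero $z_*>z_2$. Evaluating (\ref{eq:ybar})
there gives $\eta\le Cz_*/(z_*-1)\le C/\ell$.

Consequently $|\bar y^2-y^2|\le C/\ell^2$ on the circle. The ratio $\bar y/y$
is continuous there, close to $\pm1$, and positive at $z_2$. Hence
$|\bar y-y|\le C/\ell$ and $\|\Delta\|_4\le C/\ell$ on the circle. By Cauchy's
formula,
\begin{equation}\label{eq:mom}
\|\Delta^{(j)}(z_0)\|_4\le C\ell^{-j-1}\qquad(0\le j\le3).
\end{equation}

Take $H=\Delta(z_0)$ in Lemma \ref{lem:loop} and differentiate in $z$ at $z_0$.
Since $(wy)'(z_0)=\omega$,
\[
\E_s\bigl[\Delta^2(\omega-w'\Delta-2w\Delta')\bigr]
=\E_s\sum_i\frac{x_i(1-x_i)}{(z_0-x_i)^4}=\tfrac16\E_s(wg)'''(z_0).
\]
As $wU$ is quadratic,
$\frac16(wg_0)'''(z_0)=-\frac s4(\sqrt\Omega)''(z_0)=s^2\lambda^2/\omega^3$. So
(\ref{eq:mom}) gives $\omega\E_s\Delta^2=s^2\lambda^2/\omega^3+O(\ell^{-3})$.
Now use Lemma \ref{lem:mono}, $w(z_0)=uv/\lambda^2$, (\ref{eq:dsdk}) and
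(\ref{eq:omega}):
\[
-\frac{d\cE}{dk}=\frac{\omega^2\E_s\Delta^2}{2s\lambda^2}
=\frac s{2\omega^2}+O\Bigl(\frac{\omega^2}{sv^2}\cdot\frac1{\omega\ell}\Bigr)
=\frac{1+O(e(k))}{8k}.
\]
The integral of $e(k)/k$ over $[C_0k_0,N/4]$ is bounded. Across this interval
$\cE$ therefore grows by $\frac18\log(N/k_0)+O(1)$, which is
$\cE(\infty)+O(1)$. Since $\cE$ is monotone, it grows by only $O(1)$ outside
the interval. Hence $\cE=\log\Xi+O(1)$ for all $s$. If the interval is empty,
then $N\le C(1+b)$ and both sides are $O(1)$.

\subsubsection{The variance}

Let $\sigma^2=\var_sT$ and $\Lambda=s^2\sigma^2$. We claim that $\Lambda$ is
nondecreasing and $\Lambda\asymp\lambda^2$.

Allow first real $a,b>0$, with $p=N$, $q=N+b$ and $n=2N+a+b$. Lemmas
\ref{lem:curve}--\ref{lem:loop} and the inequality $m<t$ hold unchanged. We use
the following identities of Basor, Chen and Ehrhardt
\cite[(2.10), (2.12), (3.11), (3.12), (3.14), (3.20)]{BCE}, moved from $[-1,1]$
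to $[0,1]$. Let $c_j\in(0,1)$ be the diagonal recurrence coefficients for the
weight $x^a(1-x)^be^{-sx}$. Then $W_j:=2j+1+a+b-sc_j$ is positive,
$(\log\sigma^2)'=c_{N-1}-c_N$, and $\kappa:=m-s\sigma^2$ satisfies
\begin{equation}\label{eq:ladder}
\kappa(\kappa+b)=\sigma^2W_NW_{N-1},\qquad
(N-\kappa)(M-\kappa)=\sigma^2(W_N+s)(W_{N-1}+s).
\end{equation}
By continuity from $s=0$ we have $0<\kappa\le\tb$. Also
$s\Lambda'/\Lambda=W_N-W_{N-1}$.

If $\Lambda'(s)=0$ for some $s>0$, then (\ref{eq:ladder}) gives
$\lambda|_{k=\kappa}=s\sigma$. By Lemma \ref{lem:curve},
$sm=s\kappa+\lambda^2|_{k=\kappa}\ge st$, contradicting $m<t$. So $\Lambda$ is
increasing.

Let $\bar u=\sqrt{NM(n-N)(n-M)}/n\ge N/2$ be the common value of $u$ and $v$ at
$k=\tb$. Then $v\le\bar u\le u$ for every $k$. For $s\le n/4$ the numbers
$W_j$ and $W_j+s$ in (\ref{eq:ladder}) are $\asymp n$, so
$\sigma\asymp\bar u/n$. In the same way (\ref{eq:rhov}) gives
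$1/\rho\asymp\bar u/n$. The monotonicity of $\Lambda$ and the estimate of
$\sigma$ extend to $a,b\ge0$ by continuity, and we return to integer
parameters. We have shown that $\Lambda\asymp\lambda^2$ for $s\le n/4$, and so
$\Lambda,\lambda^2\ge cN^2$ for $s\ge n/4$.

Let $s\ge n/4$. By (\ref{eq:dsdk}), for $k>0$,
\[
0\le\frac{d\log\lambda}{d\log s}\le\min\Bigl(\frac uv,\frac\rho{\alpha_2}\Bigr)
\le\min\Bigl(\frac uv,\ 1+\frac u{N-k}\Bigr)\le2+\frac{4\lambda}N .
\]
For the last inequality, either $u\le2v$, or else $u\le2\lambda$ and
$\max(v,N-k)\ge N/2$. On the appended branch $\lambda$ is constant. So if
$h=c_1sN/\lambda(s)$ with $c_1$ small, then $h\le s/2$, and $\lambda$ stays
within a factor $2$ of $\lambda(s)$ on $[s-h,s+h]$.

We have $\cE''=(\Lambda-\lambda^2)/s^2$, $\cE'\ge0$ and $0\le\cE\le CN^2$. For
$0<h_1\le s/2$, Taylor's formula gives
\[
\int_s^{s+h}(s+h-r)\cE''(r)\,dr\le CN^2,\qquad
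\int_{s-h_1}^s(r-s+h_1)\cE''(r)\,dr\ge-CN^2 .
\]
Since $\Lambda$ is monotone and $c_1N=\lambda h/s$, the first inequality yields
$\Lambda(s)\le C\lambda^2$. With $h_1=C_1h$, the second yields
\[
2\Lambda(s)h_1^2/s^2\ge\tfrac14(C_1-1)c_1^2N^2-CN^2 .
\]
For large $C_1$ this gives $\Lambda(s)\ge c\lambda^2$, provided $C_1h\le s/2$.
If $C_1h>s/2$, then $\lambda\le CN$, and $\Lambda\ge cN^2$ suffices. The claim
is proved.

\subsubsection{From the Laplace transform to the volume}

For every $r\ge0$,
\[
V(t)=e^{rt}L(r)\,\E_r\bigl[e^{r(T-t)};T\le t\bigr].
\]
By Pr\'ekopa's theorem, $T$ has a log-concave density under $\E_r$. A
log-concave density with mean $m$ and variance $\sigma^2$ is at most
$1/\sigma$, and is at least $c/\sigma$ on $[m-c\sigma,m]$ \cite[Sec.~5]{LV}.
Taking $r=s=s(t)$ gives
\[
V(t)\le e^{-I+\cE(s)}\min\bigl(1,\Lambda(s)^{-1/2}\bigr)
\le C\,\Xi\,e^{-I}/(1+\lambda).
\]

For the lower bound choose $r$ with $m(r)=t$. Since $m(s)\le t\le m(0)$, we have
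$0\le r\le s$. By (\ref{eq:breg}),
\[
V(t)\ge\frac{c\,e^{-I+\mathcal{B}(r)+\cE(r)}}{1+\sqrt{\Lambda(r)}}
\ge\frac{c\,\Xi(r)\,e^{-I}}{1+\lambda(s)}.
\]
It remains to check that $\Xi(r)\asymp\Xi(s)$. This $r$ minimizes $e^{rt}L(r)$,
so $\mathcal{B}(r)\le\cE(s)-\cE(r)\le C\log(2N)$. Let $[s_1,s_2]$ be the part
of $[r,s]$ on which $k_0\le k\le N/4$. Outside it $\Xi$ changes by a bounded
factor. On it $\rho\asymp\sqrt{M/N}$, so (\ref{eq:dsdk}) and (\ref{eq:breg})
give
\[
k(s_1)-k(s_2)\le C(s_2-s_1)\sqrt{N/M}\le C\sqrt{\mathcal{B}(r)}\le Ck_0 .
\]
Hence $\Xi$ changes by a bounded factor there as well. \hfill$\blacksquare$

\end{document}
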